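\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Large Solutions with Gradient Terms and Distance-Dependent Weights]{Existence, Uniqueness, and Sharp Boundary Asymptotics for Elliptic Equations with Gradient Terms and Distance-Dependent Weights: Necessary and Sufficient Conditions in Lipschitz Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
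This article determines the classes of distance-dependent weights for which
\[
-\Delta u+b(x)\,h(|\nabla u|)+a(x)\,u=f(x)\quad\text{in }\Omega\subset\R^N
\]
has exactly one solution that blows up at the boundary. The domain is bounded and Lipschitz, $h$ is convex and $C^2$ on $(0,\infty)$ with $1<q_1\le sh'(s)/h(s)\le q_2$, the data are locally $C^{1,\vartheta}$, and $|f|\le C(1+a)$. The weights $a,b>0$ are comparable to $A(\rho)$ and $B(\rho)$, where $\rho$ is a regularized distance to $\partial\Omega$ and $A,B$ are \emph{arbitrary} positive continuous functions. There are three results. First, the problem is uniquely solvable for all such data if and only if three integral conditions hold. For $h(s)\asymp s^q$ they read
\[
\int_0 tA\,dt<\infty,\qquad \int_0\Big(\int_0^tB\Big)^{-\frac1{q-1}}dt=\infty,\qquad \lim_{t\to0}\Big(\int_0^tB\Big)\Big(\int_t^{\delta_0}A\Big)^{q-1}=0 .
\]
Second, when these conditions hold, the domain is $C^1$, $b\sim B(\rho)$, and the zero-order term is negligible in an integral sense, we find the exact blow-up rate. Third, for $h(s)\asymp s^q$, $a\asymp\rho^\alpha$ and $b\asymp\rho^\beta$, the criterion becomes $\alpha>-2$ and $\beta\ge q-2$, for every $q>1$. At $\alpha=-2$ a continuum of large solutions can occur.
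\end{abstract}

\maketitle

\section{Introduction}

\subsection{Historical Background and State of the Art}

A solution of an elliptic equation is called \emph{large} if it tends to $+\infty$ at the boundary. For $\Delta u=g(u)$, Keller \cite{Keller} and Osserman \cite{Osserman} reduced existence to one integral test. Uniqueness is harder. For results in nonsmooth domains, see Dong, Kim and Safonov \cite{DKS}, L\'opez-G\'omez, Maire and V\'eron \cite{LMV}, and Kim \cite{Kim}. C\^irstea and R\u adulescu \cite{CR} treated weighted absorption by means of regular variation. Bandle, Moroz and Reichel \cite{BMR} showed how an inverse-square potential changes the set of large solutions.

The theory with gradient terms begins with Lasry and Lions \cite{LL}, who studied $-\Delta u+|\nabla u|^q+\lambda u=f$ as the Bellman equation of a state-constrained control problem. In a smooth domain and for bounded $f$, they found a unique large solution when $1<q\le2$, and a bounded maximal solution when $q>2$. More general autonomous nonlinearities were studied by Bandle and Giarrusso \cite{BG}, Porretta and V\'eron \cite{PV}, and Alarc\'on, Garc\'ia-Meli\'an and Quaas \cite{AGQ}. Fully nonlinear versions appear in \cite{BDL,BGI}. Nguyen and V\'eron \cite{NV} obtained existence results in rough domains for constant coefficients.

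The work closest to ours is that of Covei \cite{Covei} on the weighted problem
\begin{equation}\label{E}
\begin{cases}
-\Delta u+b(x)\,h(|\nabla u|)+a(x)\,u=f(x)&\text{in }\Omega,\\
u(x)\to+\infty&\text{as }d(x):=\operatorname{dist}(x,\partial\Omega)\to0.
\end{cases}
\end{equation}
There $\Omega$ is smooth and strictly convex, $h(s)\asymp s^q$ is strictly convex with $1<q\le2$, and $f\ge0$ is concave. The weights are convex and satisfy $a\asymp d^\alpha$, $b\asymp d^\beta$ with $\alpha>-2$, $\beta\ge0$. The main theorem \cite[Theorem 2.9]{Covei} asserts existence and uniqueness, with $u\asymp d^{-\gamma}$ when
\begin{equation}\label{eq:gamma}
\gamma=\frac{\beta-q+2}{q-1}
\end{equation}
is positive. Theorem 2.10 of that paper gives the limit of $u\,d^\gamma$ when $b\,d^{-\beta}$ and $h(s)s^{-q}$ converge.

\subsection{Limitations of Existing Results}

Three restrictions motivate this paper.

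\textbf{Limitation 1: Geometry.} Barriers of the form $U(d)$ require a bound on $\Delta d$. This excludes domains with corners, such as the boxes and simplices in the applications of \cite{Covei}.

\textbf{Limitation 2: Shape of the weights.} The hypotheses of \cite{Covei} are only sufficient, and they allow only powers of $d$. Moreover, a positive convex function cannot tend to zero on all of $\partial\Omega$, so the convexity of $b$ forces $\beta=0$.

\textbf{Limitation 3: Uniqueness through asymptotics.} The uniqueness proofs in \cite{LL,Covei} use that the quotient of two large solutions tends to $1$. If $b$ or $h$ is known only up to constant factors, the barriers show only that this quotient is bounded. That case needs another argument, even under the hypotheses of \cite{Covei}.

\subsection{Main Contributions}

We replace the two powers by arbitrary positive continuous profiles $A$ and $B$ of a regularized distance. They need not be monotone, doubling or regularly varying. Under the assumptions of Section~\ref{sec:ass} we prove the following.

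\begin{enumerate}[label=(\arabic*)]
\item \textbf{A necessary and sufficient criterion} (Theorem~\ref{thm:1}). In a Lipschitz domain, \eqref{E} is uniquely solvable for all data with profiles $A,B$ exactly when three integral conditions hold. One concerns $A$, one concerns $B$, and the third couples them. For power weights the third follows from the other two, but in general it does not.

\item \textbf{Exact blow-up rate} (Theorem~\ref{thm:2}). Suppose in addition that the domain is $C^1$, $b$ is asymptotic to its profile, and the zero-order term is negligible. Then the solution is asymptotic to an explicit integral built from $B$ and $h$.

\item \textbf{The optimal range for powers} (Corollaries~\ref{cor:1} and~\ref{cor:2}). The conclusion of \cite[Theorem 2.9]{Covei} holds in Lipschitz domains for all $q>1$, $\alpha>-2$ and $\beta\ge q-2$, with no convexity or concavity of $\Omega,a,b,f$. The range of $(\alpha,\beta)$ cannot be enlarged.
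\end{enumerate}

\subsection{Methodology: Reduction to One Dimension}

\begin{description}
\item[Phase 1: Lifting.] We turn convex functions of one variable into barriers in $\Omega$. The value, gradient and Laplacian are controlled up to constant factors, with no curvature remainder. This matters because a general $B$ may be too small to absorb a remainder.
\item[Phase 2: Upper bound.] Shooting for an ordinary differential equation gives a critical function $V$ that bounds every subsolution from above.
\item[Phase 3: Lower bound.] A Hardy-type inequality shows that a multiple of the same $V$ bounds every large supersolution from below.
\item[Phase 4: Uniqueness.] Convexity turns these two bounds into a comparison principle.
\end{description}

The idea of Phase 4, that comparability and convexity imply uniqueness, is known for equations without gradient terms; see Marcus and V\'eron \cite{MV} and Dong, Kim and Safonov \cite{DKS}. The regularized distance follows Stein \cite{Stein} and Lieberman \cite{Lieberman}. The local theory in Lemma~\ref{lem:local} uses Bernstein's method as in \cite{Lions,LL}. To our knowledge, the criterion and the constructions of Phases 1--3 for arbitrary profiles are new.

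\subsection{Structure of the Paper}

Section~\ref{sec:ass} states the assumptions and results, and Section~\ref{sec:bar} constructs the barriers. Theorems~\ref{thm:1} and~\ref{thm:2} are proved in Sections~\ref{sec:ex} and~\ref{sec:asy}. Section~\ref{sec:app} treats model weights, and Section~\ref{sec:con} lists what remains open.

\section{Mathematical Framework and Assumptions}\label{sec:ass}

We write $X\asymp Y$ if $X/Y$ lies between two positive constants, and $X\sim Y$ if $X/Y\to1$. The constants $c,C>0$ may change from line to line. Sets such as $\{\rho\le t\}$ are subsets of $\Omega$.

\begin{assumption}[Domain]\label{ass:dom}
$\Omega\subset\R^N$, $N\ge1$, is a bounded connected Lipschitz domain with a \emph{defining function} $\rho$. This means that $\rho\in C^2(\Omega)\cap C(\overline\Omega)$, $\rho>0$ in $\Omega$, $\rho=0$ on $\partial\Omega$, and
\begin{equation}\label{eq:rho}
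|\nabla\rho|+\rho\,|D^2\rho|\le C,\qquad \nu\cdot\nabla\rho\ge1\qquad\text{in }\{\rho\le\delta_0\}
\end{equation}
for some $\delta_0\in(0,1)$ and some vector field $\nu\in C_c^\infty(\R^N;\R^N)$.
\end{assumption}

We call $\rho$ \emph{flat} if, in addition, $\nabla\rho$ extends continuously to $\overline\Omega$, and $|\nabla\rho|\to1$ and $\rho|D^2\rho|\to0$ at $\partial\Omega$. By Lemma~\ref{lem:def}, every bounded Lipschitz domain has a defining function $\rho\asymp d$, and every bounded $C^1$ domain has a flat one with $\rho\sim d$. In a $C^2$ domain one can take $\rho=d$ near the boundary.

\begin{assumption}[Hamiltonian]\label{ass:h}
The function $h\in C([0,\infty))\cap C^2((0,\infty))$ is convex, $h(0)=0$, and there are constants $1<q_1\le q_2$ such that
\[
0<q_1h(s)\le s\,h'(s)\le q_2h(s)\qquad(s>0).
\]
\end{assumption}

It follows that $h$ is $C^1$ up to $0$, that $h'(0)=0$, and that
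\begin{equation}\label{eq:h}
\theta^{q_2}h(s)\le h(\theta s)\le\theta^{q_1}h(s)\qquad(0<\theta\le1,\ s\ge0).
\end{equation}

\begin{remark}[Power-type Hamiltonians]\label{rem:h}
Every convex $h\in C^2((0,\infty))$ with $h(s)\asymp s^q$, $q>1$, is allowed. Indeed, $sh'(s)\le h(2s)\le Ch(s)$. Also $h(\theta s)\le\theta h(s)/2$ for a fixed small $\theta$, so convexity gives $sh'(s)\ge\frac{1-\theta/2}{1-\theta}h(s)$. Other examples are $s^q\log(1+s)$ and $s^{q_1}+s^{q_2}$.
\end{remark}

\begin{assumption}[Weights and source term]\label{ass:w}
The \emph{profiles} $A,B:(0,\delta_0]\to(0,\infty)$ are continuous. A triple $(a,b,f)$ is \emph{admissible} if $a,b,f\in C^{1,\vartheta}_{\rm loc}(\Omega)$ for some $\vartheta\in(0,1)$, if $a,b>0$ in $\Omega$, and if for some $C_0\ge1$ the following hold in $\{\rho\le\delta_0\}$:
\begin{enumerate}[label=(W\arabic*)]
\item $C_0^{-1}A(\rho)\le a\le C_0\,(1+A(\rho))$;
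\item $C_0^{-1}B(\rho)\le b\le C_0\,B(\rho)$;
\item $|f|\le C_0\,(1+a)$.
\end{enumerate}
\end{assumption}

Admissible triples exist for all profiles, because a positive continuous function on $\Omega$ is within any given factor of a smooth one. Set
\[
\cL u=-\Delta u+b\,h(|\nabla u|)+a\,u-f .
\]
Solutions, subsolutions and supersolutions are $C^2$ functions with $\cL u=0$, $\cL u\le0$ and $\cL u\ge0$, respectively. Their domain is $\Omega$ unless stated otherwise. They are \emph{large} if they tend to $+\infty$ at $\partial\Omega$.

The function $\Theta(s)=\int_s^\infty dr/h(r)$ is a decreasing bijection of $(0,\infty)$. By Assumption~\ref{ass:h} and \eqref{eq:h},
\begin{equation}\label{eq:Theta}
\Theta(\lambda s)\le\lambda^{1-q_1}\Theta(s)\quad(\lambda\ge1),\qquad h'(s)\,\Theta(s)\le H:=\frac{q_2}{q_1-1}.
\end{equation}
Define
\begin{equation}\label{eq:w}
w(t)=\Theta^{-1}\Big(\int_0^tB\Big),\qquad \Phi(t)=\int_t^{\delta_0}w,
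\end{equation}
with $w\equiv0$ if $B$ is not integrable at $0$. In the integrable case, $-w'=B\,h(w)$ and $w(0+)=\infty$. By \eqref{eq:Theta}, multiplying $B$ by a constant replaces $w$ by a comparable function. Our three conditions are
\begin{gather}
\int_0^{\delta_0}t\,A(t)\,dt<\infty,\tag{C1}\label{C1}\\
\int_0^{\delta_0}w(t)\,dt=\infty,\tag{C2}\label{C2}\\
\int_t^{\delta_0}A=o(w(t))\quad\text{as }t\to0.\tag{C3}\label{C3}
\end{gather}

\begin{remark}[Explicit form]
If $h(s)\asymp s^q$, then $w(t)\asymp(\int_0^tB)^{-1/(q-1)}$, which gives the conditions in the abstract. Condition \eqref{C2} is of Keller--Osserman type. Condition \eqref{C3} is a vanishing version of Muckenhoupt's condition for weighted Hardy inequalities \cite{Muck}.
\end{remark}

\subsection{Statement of Main Results}

\begin{theorem}[Existence and Uniqueness Criterion]\label{thm:1}
Under Assumptions~\ref{ass:dom}, \ref{ass:h} and~\ref{ass:w}, problem \eqref{E} has exactly one solution for every admissible triple if and only if \eqref{C1}, \eqref{C2} and \eqref{C3} hold. More precisely:
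\begin{enumerate}[label=\textup{(\alph*)}]
\item If \eqref{C2} or \eqref{C3} fails, then for every admissible triple all subsolutions are bounded above. In particular \eqref{E} has no solution.
\item If \eqref{C1}--\eqref{C3} hold, then for every admissible triple \eqref{E} has a unique solution $u$. Every subsolution lies below $u$, and every large supersolution lies above $u$. Near $\partial\Omega$ we have $u\le C\Phi(\rho)$, and
\[
u\asymp\Phi(\rho)\quad\Longleftrightarrow\quad\int_t^{\delta_0}A\,\Phi=O(w(t))\ \text{ as }t\to0.
\]
\item Suppose that \eqref{C1} fails and that \eqref{E} is solvable for some admissible triple. Then for every admissible weight $b$ there is an admissible weight $a\asymp A(\rho)$ such that \eqref{E} with $f=0$ has a continuum of solutions.
\end{enumerate}
\end{theorem}

For $c>0$, let $\Phi_c$ be the function \eqref{eq:w} built from $cB$ in place of $B$.

\begin{theorem}[Sharp Boundary Asymptotics]\label{thm:2}
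In the situation of Theorem~\ref{thm:1}\textup{(b)}, suppose that $\rho$ is flat and that
\begin{equation}\label{eq:negl}
\int_t^{\delta_0}A\,\Phi=o(w(t))\quad\text{as }t\to0 .
\end{equation}
Let $b_1$ and $b_2$ be the lower and upper limits of $b/B(\rho)$ as $\rho\to0$. Then
\[
\liminf_{\rho\to0}\frac{u}{\Phi_{b_2}(\rho)}\ge1,\qquad\limsup_{\rho\to0}\frac{u}{\Phi_{b_1}(\rho)}\le1 .
\]
In particular, $b\sim B(\rho)$ implies $u\sim\Phi(\rho)$.
\end{theorem}

\begin{corollary}[Power Weights]\label{cor:1}
Let $\Omega$ be a bounded Lipschitz domain and let $h$ be as in Remark~\ref{rem:h}, with any $q>1$. Let $a,b,f\in C^{1,\vartheta}_{\rm loc}(\Omega)$, with $f$ bounded, $a\asymp d^\alpha$ and $b\asymp d^\beta$, where $\alpha,\beta\in\R$. Define $\gamma$ by \eqref{eq:gamma}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\alpha>-2$ and $\gamma\ge0$, then \eqref{E} has a unique solution. Near $\partial\Omega$, it satisfies $u\asymp d^{-\gamma}$ if $\gamma>0$ and $u\asymp\log(1/d)$ if $\gamma=0$.
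\item If $\gamma<0$, or $\alpha<-2$, or $(\alpha,\gamma)=(-2,0)$, then \eqref{E} has no solution.
\item If $\gamma>0$, there is a weight $a\asymp d^{-2}$ for which \eqref{E} with $f=0$ has a continuum of solutions.
\end{enumerate}
\end{corollary}

In particular, the regime $q>\beta+2$, called high-order in \cite{Covei}, contains no large solutions when $f$ is bounded.

\begin{corollary}[The Blow-up Constant]\label{cor:2}
In Corollary~\ref{cor:1}\textup{(i)}, let $\gamma>0$ and $h(s)\sim l_0s^q$ as $s\to\infty$. Put $\xi(c)=\gamma^{-1}\big((\gamma+1)/(c\,l_0)\big)^{1/(q-1)}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\Omega$ is $C^1$ and $b_1,b_2$ are the lower and upper limits of $b\,d^{-\beta}$ at $\partial\Omega$, then
\[
\xi(b_2)\le\liminf_{d\to0}u\,d^\gamma\le\limsup_{d\to0}u\,d^\gamma\le\xi(b_1).
\]
\item Let $\Omega$ be $C^2$ and $b\sim B(d)$ for a continuous profile $B$. Then $u\,d^\gamma$ has a limit as $d\to0$ if and only if the mean $(\beta+1)t^{-\beta-1}\int_0^tB$ has a limit $b_0$ as $t\to0$. In that case $u\,d^\gamma\to\xi(b_0)$.
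\end{enumerate}
\end{corollary}

\section{Geometric Preliminaries and Barrier Construction}\label{sec:bar}

\subsection{The Defining Function}

\begin{lemma}[Existence of defining functions]\label{lem:def}
A bounded Lipschitz domain has a defining function $\rho\asymp d$. A bounded $C^1$ domain has a flat one with $\rho\sim d$. A bounded $C^2$ domain has a flat one that equals $d$ near $\partial\Omega$.
\end{lemma}

\begin{proof}
\textbf{Step 1: A transversal field.}
Near a boundary point, $\Omega$ is the region above a Lipschitz graph in some direction $\mathbf e$. For some $c>0$, such a region is stable under adding any vector within distance $cs$ of $s\mathbf e$, where $s>0$. Hence, near that point, $d(x+s\mathbf e)\ge d(x)+cs$ for small $s$, and $\mathbf e\cdot\nabla d\ge c$ almost everywhere. A partition of unity gives $\nu_0\in C_c^\infty$ with $\nu_0\cdot\nabla d\ge c$ almost everywhere in $\Omega$ near $\partial\Omega$.

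\textbf{Step 2: Smoothing.}
By \cite[Chapter VI, \S2]{Stein} there is $\tilde d\in C^\infty(\Omega)$ with $\tilde d\asymp d$ and $|D^k\tilde d|\le C_kd^{1-k}$. Let $\varphi$ be an even mollifier supported in the unit ball. Put
\[
\phi(x,r)=\int d(x-ry)\,\varphi(y)\,dy,\qquad\rho(x)=\phi(x,\eps\tilde d(x)),
\]
where $\eps$ is so small that $\eps\tilde d\le d/2$. Since $d$ is $1$-Lipschitz, $|\phi-d|\le r$ and $|D\phi|+r|D^2\phi|\le C$. Thus $\rho\asymp d$, and the first bound in \eqref{eq:rho} holds. Moreover $\nabla\rho=\nabla_x\phi+O(\eps)$. By Step 1, $\nu_0\cdot\nabla\rho\ge c/2$ near $\partial\Omega$ if $\eps$ is small. Take $\nu=2\nu_0/c$.

\textbf{Step 3: Smoother domains.}
Let $\Omega$ be $C^1$, and let $n_0$ be a continuous extension of the inner unit normal. Almost everywhere, $\nabla d$ is the normal at a nearest boundary point. So in the ball of radius $d(x)/2$ about $x$, the function $y\mapsto d(y)-d(x)-n_0(x)\cdot(y-x)$ has Lipschitz constant $o(1)$ as $d(x)\to0$. Even mollifiers preserve affine functions. Applying the bounds of Step 2 to this difference gives $\rho\sim d$, $\nabla\rho=n_0+o(1)$ and $\rho|D^2\rho|=o(1)$.

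If $\Omega$ is $C^2$, then $d$ is $C^2$ up to the boundary in a collar \cite[Lemma 14.16]{GT}. Any positive $C^2$ function that equals $d$ near $\partial\Omega$ is then a flat defining function.
\end{proof}

\subsection{Lifting Convex Functions of One Variable}

Given $\delta>0$ and $0\le\tau<\delta$, let $\cK_\tau$ be the set of convex functions $U\in C^2((\tau,\infty))$ that vanish on $[\delta,\infty)$. Such a function is nonnegative and nonincreasing. It is determined by $U''$ through
\begin{equation}\label{eq:rep}
U(r)=\int_r^\delta(t-r)\,U''(t)\,dt,\qquad|U'(r)|=\int_r^\delta U''(t)\,dt\qquad(\tau<r\le\delta).
\end{equation}

\begin{lemma}[Lifting]\label{lem:lift}
There exist $\delta\in(0,\delta_0)$, $L>1$ and a unit vector field $n$ on $\{\rho\le\delta\}$, with $n\cdot\nabla\rho>0$, such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $U\in\cK_\tau$ there are functions $U^\pm\in C^2(\{\rho>\tau\})$ that vanish in $\{\rho\ge\delta\}$ and satisfy, in $\{\tau<\rho\le\delta\}$,
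\begin{gather*}
L^{-1}U(\rho)\le U^\pm\le L\,U(\rho),\\
L^{-1}|U'(\rho)|\le-n\cdot\nabla U^\pm\le|\nabla U^\pm|\le L\,|U'(\rho)|,\\
\Delta U^+\le L\,U''(\rho),\qquad\Delta U^-\ge L^{-1}U''(\rho).
\end{gather*}
\item There is a bounded function $0\le\chi\in C^2(\Omega)$ with $-\Delta\chi\ge1$ and $n\cdot\nabla\chi\le0$ in $\{\rho\le\delta\}$.
\end{enumerate}
If $\rho$ is flat, then any $L>1$ can be used, with $\delta$ and $n$ depending on $L$.
\end{lemma}

Throughout the paper, $U^\pm$ denotes these lifts, not positive and negative parts.

\begin{proof}
\textbf{Step 1: Hitting times.}
Take $\delta\le\delta_0/3$, so that $\nu\cdot\nabla\rho\ge1$ in $\{\rho\le3\delta\}$. Let $\ell$ be the supremum of $\nu\cdot\nabla\rho$ on that set, let $T_s$ be the flow of $\nu$, and put $n=\nu/|\nu|$. In this collar, $\rho$ increases along the flow at a rate between $1$ and $\ell$. So for $0<\rho(x)\le t\le2\delta$ the orbit of $x$ first meets $\{\rho=t\}$ at a time $\sigma_t(x)$, and
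\begin{equation}\label{eq:sig1}
\ell^{-1}(t-\rho)\le\sigma_t\le t-\rho,\qquad\nu\cdot\nabla\sigma_t=-1 .
\end{equation}
Here $\sigma_t(x)$ is $C^2$ in $(x,t)$, by the implicit function theorem for $\rho(T_sx)=t$. The last identity follows from $\sigma_t(T_sx)=\sigma_t(x)-s$. With $y=T_{\sigma_t(x)}x$ we have
\begin{equation}\label{eq:sig2}
\nabla\sigma_t(x)=-\frac{DT_{\sigma_t(x)}(x)^{\top}\nabla\rho(y)}{\nu(y)\cdot\nabla\rho(y)} .
\end{equation}
A second differentiation involves $D^2\rho$ only at $y$, where $\rho(y)=t$. Therefore
\begin{equation}\label{eq:sig3}
|\nu|^{-1}\le|\nabla\sigma_t|\le C,\qquad t\,|\Delta\sigma_t|\le C\Big(t+\max_{\{\rho=t\}}\rho|D^2\rho|\Big)\le C,
\end{equation}
however close $x$ is to $\partial\Omega$.

\textbf{Step 2: Substitutes for $(t-\rho)_+$.}
By \eqref{eq:sig3} there is $K>0$ with $K|\nabla\sigma_t|^2\ge2t|\Delta\sigma_t|$ for all such $x$ and $t$. In $\{\rho\le t\}$ define
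\[
\Gamma_t^\pm=\pm\frac tK\Big(1-e^{\mp K\sigma_t/t}\Big).
\]
Since $0\le\sigma_t\le t$, we have $e^{-K}\sigma_t\le\Gamma^\pm_t\le e^K\sigma_t$. Also $\nabla\Gamma_t^\pm=e^{\mp K\sigma_t/t}\nabla\sigma_t$, and
\begin{equation}\label{eq:Gam}
\pm\Delta\Gamma_t^\pm=e^{\mp K\sigma_t/t}\Big(\pm\Delta\sigma_t-\frac Kt|\nabla\sigma_t|^2\Big)\le-\frac{Ke^{-K}}{2t\,|\nu|^2}<0 .
\end{equation}
For (ii), take a large multiple of $\Gamma^+_{2\delta}$ and cut it off smoothly inside $\{\delta<\rho<2\delta\}$.

\textbf{Step 3: Superposition.}
In $\{\tau<\rho<2\delta\}$ put
\[
U^\pm(x)=\int_{\rho(x)}^{2\delta}\Gamma_t^\pm(x)\,U''(t)\,dt .
\]
This vanishes for $\rho\ge\delta$, and we extend it by zero. At $t=\rho(x)$ we have $\Gamma_t^\pm=0$ and $\nabla\Gamma^\pm_t=-\nabla\rho/(\nu\cdot\nabla\rho)$. Hence $U^\pm$ is $C^2$, and
\[
\nabla U^\pm=\int_\rho^{2\delta}\nabla\Gamma_t^\pm\,U''\,dt,\qquad
\Delta U^\pm=\frac{|\nabla\rho|^2}{\nu\cdot\nabla\rho}\,U''(\rho)+\int_\rho^{2\delta}\Delta\Gamma_t^\pm\,U''\,dt .
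\]
The coefficient of $U''(\rho)$ lies between two positive constants, and $U''\ge0$. Thus (i) follows from \eqref{eq:rep}, \eqref{eq:sig1}, \eqref{eq:sig3} and Step 2.

\textbf{Step 4: The flat case.}
Given a small $\eps>0$, replace $\nu$ by a smooth field with $|\nu-(1+2\eps)\nabla\rho|\le\eps$ in $\Omega$. For small $\delta$ we then have $1\le\nu\cdot\nabla\rho\le1+4\eps$ in $\{\rho\le3\delta\}$. Since $DT_s\to I$ as $s\to0$, formula \eqref{eq:sig2} shows that $|\nabla\sigma_t|$, like $|\nu|$ and $|\nabla\rho|$, is within $5\eps$ of $1$ when $\delta$ is small. By \eqref{eq:sig3}, $t|\Delta\sigma_t|\to0$ uniformly as $\delta\to0$, so we may take $K=\eps$. All constants in Step 3 are then $1+O(\eps)$.
\end{proof}

\subsection{Barrier Construction}

Fix $\delta,L,n,\chi$ as in Lemma~\ref{lem:lift}, and fix an admissible triple. In inequalities on $\Omega$, functions of one variable are evaluated at $\rho(x)$. We use two elementary facts.

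\begin{enumerate}[label=(P\arabic*)]
\item If $v$ is a subsolution and $u$ a supersolution in an open set, then $v-u$ has no positive local maximum there. At such a point we would have $\cL v-\cL u\ge a(v-u)>0$.
\item If $z\in C^2(\Omega)$ satisfies $\cL z\le0$ near $\partial\Omega$, then $z-M$ is a subsolution for large $M$, since $a$ is bounded below on compact sets. The same holds for supersolutions and $z+M$.
\end{enumerate}

Fix a continuous function $\eta\ge0$, $\eta\not\equiv0$, supported in $[\delta/2,\delta]$. For $\kappa\in(0,1]$ and $\lambda\ge0$, let $U=U_{\kappa,\lambda}$ solve
\begin{equation}\label{eq:ODE}
U''=\kappa\big(B\,h(|U'|)+A\,U\big)+\lambda\eta,\qquad U(\delta)=U'(\delta)=0,
\end{equation}
on its maximal interval $(\tau,\delta]$, where $\tau=\tau(\kappa,\lambda)\ge0$. Extend $U$ by zero to the right. The system for $(U,-U')$ is locally Lipschitz. In reversed time it preserves the nonnegative quadrant and is cooperative there. Hence $U\in\cK_\tau$, and both $U$ and $|U'|$ are nondecreasing in $\kappa$ and $\lambda$. If $\tau>0$, then $|U'(t)|\to\infty$ as $t\downarrow\tau$.

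We also fix smooth open sets $D_1\Subset D_2\Subset\cdots$ whose union is $\Omega$.

\begin{lemma}[Upper barrier]\label{lem:up}
Let $\kappa=C_0^{-1}L^{-q_2-1}$. There is $\lambda^*\ge0$ such that $V:=U_{\kappa,\lambda^*}$ belongs to $\cK_0$,
\begin{equation}\label{eq:V}
|V'(t)|+\int_t^\delta AV\le C\,w(t)\qquad(0<t\le\delta),
\end{equation}
and every subsolution $v$ satisfies $v\le L\,V(\rho)+C$, with $C$ independent of $v$. Moreover, if $v_j$ is a subsolution in $D_j$, then on each compact set the $v_j$ are uniformly bounded above for large $j$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The critical parameter.}
Let $U=U_{\kappa,\lambda}$ and suppose $\tau=0$. Wherever $U'\ne0$, equation \eqref{eq:ODE} gives $\frac d{dt}\Theta(|U'|)\ge\kappa B$. Hence $\Theta(|U'(t)|)\ge\kappa\int_0^tB$ at such points. By \eqref{eq:Theta},
\begin{equation}\label{eq:KO}
|U'|\le\kappa^{-1/(q_1-1)}\,w\quad\text{on }(0,\delta].
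\end{equation}
This includes the case $w\equiv0$.

The set $\{\lambda\ge0:\tau(\kappa,\lambda)=0\}$ is an interval containing $0$. It is bounded, by \eqref{eq:KO} and the inequality $|U'(\delta/2)|\ge\lambda\int\eta$. It is closed, by \eqref{eq:KO} and continuous dependence on $\lambda$. Let $\lambda^*$ be its maximum. Then \eqref{eq:V} follows from \eqref{eq:KO} and from $\kappa\int_t^\delta AV\le|V'(t)|$. As $\lambda\downarrow\lambda^*$, we have $0<\tau(\kappa,\lambda)\to0$ and $U_{\kappa,\lambda}\to V$ locally uniformly.

\textbf{Step 2: Supersolutions.}
For $\lambda^*<\lambda\le\lambda^*+1$ and $U=U_{\kappa,\lambda}$, put $\bar u=U^++C_0\chi+M$. In $\{\tau<\rho\le\delta\}$ we have $|\nabla\bar u|\ge-n\cdot\nabla\bar u\ge L^{-1}|U'|$. By \eqref{eq:h} and the choice of $\kappa$,
\[
b\,h(|\nabla\bar u|)+a\,U^+\ge L\kappa\big(B\,h(|U'|)+AU\big)\ge\Delta U^+-L\lambda\eta .
\]
With (W3) this gives $\cL\bar u\ge(M-C_0)a-L\lambda\eta$ in that set. In $\{\rho\ge\delta\}$ we have $\cL\bar u\ge Ma-C_0\Delta\chi-f$. The set $\{\rho\ge\delta/2\}$ is compact. So one constant $M$, independent of $\lambda$, makes $\bar u$ a supersolution in $\{\rho>\tau\}$.

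\textbf{Step 3: Comparison.}
Let $v$ be a subsolution in a neighborhood of the compact set $\{\rho\ge\tau\}$. If $t>\tau$ is close to $\tau$, then $|U'(t)|$ is large, so $n\cdot\nabla(v-\bar u)>0$ on $\{\rho=t\}$. Since $n$ points into $\{\rho>t\}$, the maximum of $v-\bar u$ over $\{\rho\ge t\}$ is attained in $\{\rho>t\}$. By (P1) it is nonpositive. Hence
\[
v\le L\,U_{\kappa,\lambda}(\rho)+C_0\chi+M\quad\text{in }\{\rho>\tau\}.
\]
Fixing $\lambda$ close to $\lambda^*$ proves the claim about $v_j$. Letting $\lambda\downarrow\lambda^*$ proves the bound for subsolutions in $\Omega$.
\end{proof}

The next lemma is a converse: under \eqref{C1}, every unbounded function that obeys \eqref{eq:V} gives a lower barrier. Write $\tilde A=1+A$. By (W1) and (W3), $a\le C_0\tilde A$ and $|f|\le C\tilde A$ in $\{\rho\le\delta_0\}$.

\begin{lemma}[Lower barrier]\label{lem:low}
Assume \eqref{C1}. Let $Y\in\cK_0$ satisfy $Y(0+)=\infty$ and
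\begin{equation}\label{eq:Y}
|Y'(t)|+\int_t^\delta AY\le C\,w(t)\qquad(0<t\le\delta).
\end{equation}
Then a large subsolution exists. Moreover, there are $c,C>0$ such that every large supersolution is at least $c\,Y(\rho)-C$ in $\Omega$.
\end{lemma}

\begin{proof}
Since $\delta<1$, we have $\int_t^\delta Y\le Y(t)\le|Y'(t)|$. After multiplying $Y$ by a constant, we may therefore assume $|Y'(t)|+\int_t^\delta\tilde AY\le w(t)$.

\textbf{Step 1: A Hardy-type inequality.}
Let $P$ be continuous and nonincreasing on $(0,\delta]$, with $0\le P\le w$. If $P(r)>s>0$, then $\int_0^rB<\Theta(s)$. So the integral of $B$ over $\{P>s\}$ is at most $\Theta(s)$. By Fubini's theorem and \eqref{eq:Theta},
\begin{equation}\label{eq:Hardy}
\int_t^\delta B\,h(P)\le\int_0^{P(t)}h'(s)\,\Theta(s)\,ds\le H\,P(t).
\end{equation}

\textbf{Step 2: Bounded approximations.}
Put $K=2C_0L^2(H+2)$. By \eqref{C1}, choose $\delta_1\in(0,\delta)$ with
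\[
(H+K)\int_0^{\delta_1}r\tilde A(r)\,dr\le1 .
\]
Let $0\le\zeta_\infty\le1$ be continuous, equal to $1$ near $0$ and to $0$ on $[\delta_1,\infty)$. For $j\in\mathbb N$ put $\zeta_j(t)=\zeta_\infty(t)\min\{1,(jt-1)_+\}$. For $j\le\infty$, define $Y_j\in\cK_0$ by $Y_j''=\zeta_jY''$. Then $Y_j$ is bounded for finite $j$, $Y_j\uparrow Y_\infty$, and $Y-Y_\infty$ is bounded.

The function $P_j(t)=|Y_j'(t)|+\int_t^\delta\tilde AY_j$ is nonincreasing, is at most $w$, and vanishes for $t\ge\delta_1$. Define $Z_j\in\cK_0$ by
\[
Z_j''=Y_j''+B\,h(P_j)+K\tilde A\,Y_j .
\]
By \eqref{eq:Hardy},
\begin{equation}\label{eq:Z1}
|Z_j'|\le(1+H)|Y_j'|+(H+K)\int_t^\delta\tilde AY_j\le(H+K)P_j .
\end{equation}
Integrate the first inequality and use $\int_t^\delta(r-t)\tilde AY_j\,dr\le Y_j(t)\int_0^{\delta_1}r\tilde A\,dr$. This gives
\begin{equation}\label{eq:Z2}
Y_j\le Z_j\le(H+2)\,Y_j .
\end{equation}

\textbf{Step 3: Subsolutions.}
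Since $q_1>1$, we can fix $\eps>0$ with
\[
\eps L(H+K)\le1,\qquad C_0\big(\eps L(H+K)\big)^{q_1}\le\eps/L .
\]
Let $z_j=\eps Z_j^-$. In $\{\rho\le\delta\}$, Lemma~\ref{lem:lift} together with \eqref{eq:h}, \eqref{eq:Z1} and \eqref{eq:Z2} gives
\[
\Delta z_j\ge\frac\eps L\big(Bh(P_j)+K\tilde AY_j\big),\qquad
b\,h(|\nabla z_j|)\le\frac\eps L\,Bh(P_j),\qquad
a\,z_j\le\frac{\eps K}{2L}\,\tilde AY_j .
\]
Hence $\cL z_j\le|f|-\frac{\eps K}{2L}\tilde AY_j$ there, while $\cL z_j=-f$ in $\{\rho\ge\delta\}$.

Recall that $|f|\le C\tilde A$, that $Y_\infty(0+)=\infty$, and that $Y_j(t)$ is monotone in $j$ and in $t$. So there are $t_1>0$ and a finite $j_1$ such that $\cL z_j\le0$ in $\{\rho\le t_1\}$ for all $j_1\le j\le\infty$. With $M=\max_{\{\rho\ge t_1\}}|f|/a$, each of these functions $z_j-M$ is a subsolution in $\Omega$.

For $j=\infty$ this subsolution is large. For finite $j$ it is bounded, so by (P1) it lies below every large supersolution. Letting $j\to\infty$, we find that every large supersolution is at least $\eps L^{-1}Y_\infty(\rho)-M$.
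\end{proof}

\section{Existence, Uniqueness, and Multiplicity}\label{sec:ex}

The proof of Theorem~\ref{thm:1}(c) uses an auxiliary equation, so we state the local theory for
\[
\cG u=-\Delta u+b\,h(|\nabla u|)+g(x,u).
\]
Here $g$ is either $a(x)u-f(x)$, or $m(x)u|u|$ with $0<m\in C^2(\Omega)$. Property (P1) holds for $\cG$, because $g$ is strictly increasing in $u$.

\begin{lemma}[Local solvability and compactness]\label{lem:local}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $z\in C^2(\Omega)$ satisfy $\cG z\le0$, and let $D\Subset\Omega$ be smooth. There is a unique $u\in C^2(D)\cap C^1(\overline D)$ with $\cG u=0$ in $D$ and $u=z$ on $\partial D$. It satisfies $u\ge z$.
\item If $\cG u_j=0$ in $D_j$ and the sequence $(u_j)$ is locally bounded, then a subsequence converges in $C^2_{\rm loc}(\Omega)$ to a solution of $\cG u=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
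Let $\cG u=0$ and $s=|\nabla u|$. By Schauder theory, $u$ is $C^3$ where $s>0$. We use the identity $\frac12\Delta s^2=|D^2u|^2+\nabla u\cdot\nabla\Delta u$ and the sign $g_u\ge0$. At such points they give
\begin{equation}\label{eq:Bern}
\frac1N\big(b\,h(s)+g\big)^2\le\frac12\Delta s^2+Cs\,(1+h(s))+Cs\,h'(s)\,|\nabla s| .
\end{equation}
The constant depends only on local $C^1$ bounds for the data and a local bound for $|u|$.

\textbf{Step 1: Proof of (ii).}
In a ball $\{|x-x_0|<r\}\Subset\Omega$, let $\zeta=r^2-|x-x_0|^2$. At a positive maximum of $\zeta^{1/(q_1-1)}s$ we have $|\nabla s|\le Cs/\zeta$ and $\Delta s^2\le Cs^2/\zeta^2$. Since $sh'(s)\le q_2h(s)$, inequality \eqref{eq:Bern} gives $h(s)\le C(1+s/\zeta)$ there. As $h(s)\ge h(1)s^{q_1}$ for $s\ge1$, the maximum is at most $C$. Thus the gradients of the $u_j$ are locally bounded, and interior $W^{2,p}$ and Schauder estimates \cite{GT} give (ii).

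\textbf{Step 2: A truncated problem.}
Choose $M\ge\max_{\overline D}|z|$ with $g(\cdot,M)\ge0$ on $\overline D$. Modify $g$ for $|u|>M$ so that it is bounded on $\overline D\times\R$ and remains strictly increasing and as regular as before. Let $h_k\le h$ be bounded, nondecreasing, $C^2$ on $(0,\infty)$, and equal to $h$ on $[0,k]$.

The nonlinearity is now bounded. Schauder's fixed point theorem in $C^1(\overline D)$ gives a solution $u\in W^{2,p}(D)\cap C^2(D)$, $p>N$, of the truncated equation with $u=z$ on $\partial D$. By (P1), $z\le u\le M$, so the modification of $g$ plays no role. From now on, constants are independent of $k$.

\textbf{Step 3: Removal of the truncation.}
We have $u-z\ge0$ and $-\Delta(u-z)\le C$. Hence $u-z\le C\psi$, where $-\Delta\psi=1$ in $D$ and $\psi=0$ on $\partial D$. It follows that $|\nabla u|\le C$ on $\partial D$.

Suppose that $S=\max_{\overline D}|\nabla u|>0$ is attained inside $D$. Inequality \eqref{eq:Bern} also holds with $h_k$, and at that point it gives $h_k(S)\le C(1+S)$. Therefore $\|\Delta u\|_\infty\le C(1+S)$, and so $\|u\|_{W^{2,p}}\le C(1+S)$. The interpolation inequality $S\le\eps\|u\|_{W^{2,p}}+C_\eps\|u\|_\infty$ now yields $S\le C$.

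In either case $S\le C$, so for large $k$ the function $u$ solves the original equation. Uniqueness follows from (P1).
\end{proof}

\begin{lemma}[Solutions above subsolutions]\label{lem:above}
For an admissible triple, every subsolution $z$ lies below some solution of $\cL u=0$ in $\Omega$.
\end{lemma}

\begin{proof}
Solve $\cL u_j=0$ in $D_j$ with boundary values $z$. Then $u_j\ge z$, and the sequence is locally bounded above by Lemma~\ref{lem:up}. Apply Lemma~\ref{lem:local}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}\textup{(a)}]
Suppose that some subsolution is unbounded above. By Lemma~\ref{lem:up}, $V(0+)=\infty$. Since $|V'|\le Cw$, condition \eqref{C2} holds, and in particular $w(0+)=\infty$. For $t<s<\delta$, inequality \eqref{eq:V} gives $V(s)\int_t^sA\le Cw(t)$. Thus, for small $s$,
\[
\limsup_{t\to0}\frac1{w(t)}\int_t^{\delta_0}A\le\frac C{V(s)} .
\]
Letting $s\to0$ proves \eqref{C3}.
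\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}\textup{(b)}]
\textbf{Step 1: Existence.}
By \eqref{C3} there are $s_k\downarrow0$, with $s_1<\delta$, such that $\int_t^{\delta_0}A\le2^{-k}w(t)$ for $t<s_k$. By \eqref{C2},
\[
\int_0^{s_k}t\,|w'(t)|\,dt=\int_0^{s_k}\big(w(t)-w(s_k)\big)\,dt=\infty .
\]
So there is a continuous function $\psi_k$, compactly supported in $(0,s_k)$, with $0\le\psi_k\le2^{-k}|w'|$ and $\int t\,\psi_k\,dt=1$. Define $X_k\in\cK_0$ by $X_k''=\psi_k$. Then $X_k\le X_k(0+)=1$, $X_k=0$ on $[s_k,\infty)$, and
\[
|X_k'(t)|\le2^{-k}w(t),\qquad\int_t^\delta AX_k\le2^{-k}w(t).
\]
The locally finite sum $Y=\sum_kX_k$ satisfies $Y(0+)=\infty$ and \eqref{eq:Y}. Lemma~\ref{lem:low} provides a large subsolution, and Lemma~\ref{lem:above} then provides a large solution $u$.

\textbf{Step 2: Matching bounds.}
Since $u\le LV(\rho)+C$, we have $V(0+)=\infty$. By \eqref{eq:V}, Lemma~\ref{lem:low} applies to $Y=V$. Hence there are fixed constants $c_1,C_1>0$ such that
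\begin{equation}\label{eq:two}
v\le L\,V(\rho)+C_1,\qquad\bar u\ge c_1V(\rho)-C_1
\end{equation}
for every subsolution $v$ and every large supersolution $\bar u$.

\textbf{Step 3: Comparison and uniqueness.}
Take such $v$ and $\bar u$. For $\theta\ge0$ put $u_\theta=\bar u+\theta(\bar u-v)$. Then $(1+\theta)\bar u=u_\theta+\theta v$, and the convexity of $p\mapsto h(|p|)$ gives
\[
0\le(1+\theta)\,\cL\bar u\le\cL u_\theta+\theta\,\cL v\le\cL u_\theta .
\]
So every $u_\theta$ is a supersolution. Let $\theta_0=c_1/(2L)$. If $u_\theta$ is large, then \eqref{eq:two} applies to it, and
\[
u_{\theta+\theta_0}=u_\theta+\theta_0(\bar u-v)\ge c_1V-C_1-\theta_0(LV+2C_1)=\frac{c_1}2V-(1+2\theta_0)C_1 .
\]
Hence $u_{\theta+\theta_0}$ is large too. By induction, $u_{k\theta_0}$ is a large supersolution for every $k\in\mathbb N$. By \eqref{eq:two} again, $u_{k\theta_0}\ge-C_1$. Dividing by $k$ and letting $k\to\infty$ gives $v\le\bar u$. This proves uniqueness and both comparison statements.

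\textbf{Step 4: The order of growth.}
By \eqref{eq:two} and \eqref{eq:V}, $u\asymp V(\rho)\le C\Phi(\rho)$ near $\partial\Omega$. If $u\asymp\Phi(\rho)$, then $\Phi\le CV$ near $0$, and \eqref{eq:V} gives $\int_t^{\delta_0}A\Phi=O(w(t))$.

For the converse, let $0\le\zeta\le1$ be continuous, equal to $1$ near $0$ and to $0$ on $[\delta,\infty)$. Define
\begin{equation}\label{eq:Psi}
\Psi\in\cK_0,\qquad\Psi''=\zeta\,|w'|=\zeta\,B\,h(w).
\end{equation}
On $(0,\delta]$, the differences $w-|\Psi'|$ and $\Phi-\Psi$ are nonnegative and bounded. If $\int_t^{\delta_0}A\Phi=O(w(t))$, then Lemma~\ref{lem:low} applies to $Y=\Psi$ and gives $u\ge c\,\Phi(\rho)$ near $\partial\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}\textup{(c)}]
Let $\kappa,\lambda^*,V$ be given by Lemma~\ref{lem:up} for a triple for which \eqref{E} is solvable. Then $V(0+)=\infty$, so $\lambda^*>0$. Now let $b$ be any admissible weight, with constant $C_b$ in (W2). Fix a smooth $a_0>0$ in $\Omega$ with $A\le a_0\le2A$ in $\{\rho\le\delta_0\}$.

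\textbf{Step 1: A family of subsolutions.}
Let $0<k\le\kappa$, $0<\lambda\le\lambda^*$ and $U=U_{k,\lambda}$. By monotonicity, $U\in\cK_0$. We have $U(\delta/2)>0$, and \eqref{C1} fails, so
\[
U(0+)=\int_0^\delta t\,U''\,dt\ge k\,U(\delta/2)\int_0^{\delta/2}tA\,dt=\infty .
\]
Choose $\eps_k\in(0,1/(2L^3)]$ with $C_b(\eps_kL)^{q_1}\le\eps_kk/L$. By \eqref{eq:ODE} and Lemma~\ref{lem:lift}, the large function $z=\eps_kU^-$ satisfies
\begin{equation}\label{eq:sub}
\Delta z-b\,h(|\nabla z|)\ge\frac{k}{2L^2}\,a_0\,z\quad\text{in }\Omega .
\end{equation}
In particular, $z_1=\eps_\kappa V^-$ is a large subsolution for the triple $(a,b,0)$ whenever $0<a\le\kappa a_0/(2L^2)$. Fix a point $x_0$ with $z_1(x_0)>0$.

\textbf{Step 2: An auxiliary equation.}
With $U=U_{k,\lambda}$, put
\[
\omega=\frac\lambda k\max\frac\eta A,\qquad m=\frac{k\,a_0}{\omega+U(\rho)},
\]
and consider
\begin{equation}\label{eq:aux}
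-\Delta z+b\,h(|\nabla z|)+m\,z|z|=0 .
\end{equation}
Since $m\,\eps_kU^-\le\eps_kLk\,a_0\le ka_0/(2L^2)$, inequality \eqref{eq:sub} shows that $\eps_kU^-$ is a subsolution of \eqref{eq:aux}.

Fix $R\ge L^3$ with $C_b^{-1}(R/L)^{q_1}\ge RL$. This choice does not depend on $k$ or $\lambda$. The function $\bar z=R(\omega+U^+)$ is a positive constant in $\{\rho\ge\delta\}$. In $\{\rho\le\delta\}$ we use $\lambda\eta\le kA\omega$ and $k\le1$ to get
\[
\Delta\bar z\le RLk\big(B\,h(|U'|)+A(\omega+U)\big)\le b\,h(|\nabla\bar z|)+m\,\bar z^2 .
\]
So $\bar z$ is a supersolution of \eqref{eq:aux}, and $\bar z\ge\eps_kU^-$. By Lemma~\ref{lem:local} and (P1), equation \eqref{eq:aux} has a solution $z_0$ in $\Omega$ with
\begin{equation}\label{eq:z0}
\eps_kL^{-1}U(\rho)\le z_0\le RL\,(\omega+U(\rho)).
\end{equation}
This solution is large, and it is positive by the strong maximum principle.

\textbf{Step 3: Choice of the weight.}
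Take $k=\kappa/(2RL^3)$. As $\lambda\to0$, both $\omega$ and $U(\rho(x_0))$ tend to $0$. We may therefore fix $\lambda$ so that $z_0(x_0)<z_1(x_0)$. Define $a=m\,z_0\in C^2(\Omega)$. By \eqref{eq:z0},
\[
0<a\le kRL\,a_0=\frac{\kappa\,a_0}{2L^2}\quad\text{in }\Omega,\qquad a\ge c\,a_0\quad\text{near }\partial\Omega .
\]
Thus $a\asymp A(\rho)$, and $(a,b,0)$ is admissible. For this triple, $z_0$ is a large solution and $z_1$ is a large subsolution.

\textbf{Step 4: A continuum of solutions.}
Let $z_0(x_0)<y<z_1(x_0)$. For $\theta\in[0,1]$, the function $(1-\theta)z_0+\theta z_1$ is a subsolution by convexity. Let $u_{j,\theta}$ be the solution in $D_j\ni x_0$ with these boundary values.

Adding a positive constant to a solution gives a supersolution. So (P1) shows that $u_{j,\theta}(x_0)$ is continuous in $\theta$. It equals $z_0(x_0)$ for $\theta=0$, and it is at least $z_1(x_0)$ for $\theta=1$. Choose $\theta_j$ with $u_{j,\theta_j}(x_0)=y$.

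The functions $u_{j,\theta_j}$ lie above $\min\{z_0,z_1\}$ and are locally bounded above by Lemma~\ref{lem:up}. By Lemma~\ref{lem:local}(ii), a subsequence converges to a large solution $u$ with $u(x_0)=y$. Distinct values of $y$ give distinct solutions.
\end{proof}

The equivalence in Theorem~\ref{thm:1} follows. Sufficiency is part (b). Conversely, if \eqref{E} is uniquely solvable for every admissible triple, then (a) gives \eqref{C2} and \eqref{C3}, and (c) gives \eqref{C1}.

\section{Sharp Boundary Asymptotics}\label{sec:asy}

For $t<s<\delta_0$ we have $\int_t^{\delta_0}\Phi\le\int_t^{\delta_0}r\,w(r)\,dr\le s^2w(t)+w(s)$. Hence, whenever $w(0+)=\infty$,
\begin{equation}\label{eq:intPhi}
\int_t^{\delta_0}\Phi=o(w(t))\quad\text{as }t\to0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
The hypotheses are unchanged when $B$ is multiplied by a constant. So we may assume $b_1=1$ for the upper bound, and $b_2=1$ for the lower bound. Since $\rho$ is flat, Lemma~\ref{lem:lift} is available for any $L>1$. For the corresponding $\delta$, the function $\Psi$ of \eqref{eq:Psi} satisfies $\Psi\sim\Phi$ and $|\Psi'|\sim w$, and $\Psi''=Bh(w)$ near $0$.

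\textbf{Step 1: The upper bound.}
Fix $\theta>1$. Take $L$ so close to $1$ that $\theta\ge L^2$ and $L^{-1}(\theta L^{-2})^{q_1}\ge\theta L$. Put $\bar u=\theta\Psi^++C_0\chi+C_0$. Near $\partial\Omega$ we have $b\ge B/L$ and $|\nabla\bar u|\ge\theta L^{-2}w$. By \eqref{eq:h} and (W3),
\[
\cL\bar u\ge\big(L^{-1}(\theta L^{-2})^{q_1}-\theta L\big)\,B\,h(w)\ge0
\]
there. By (P2) and Theorem~\ref{thm:1}(b), $u\le\bar u+M$ for some $M$. Thus $\limsup u/\Phi(\rho)\le\theta L$. Let $L\to1$, and then $\theta\to1$.

\textbf{Step 2: The lower bound.}
Fix $\theta\in(0,1)$. Take $L$ so close to $1$ that $\theta L^2\le1$ and $L(\theta L^2)^{q_1}\le\theta/L$. For $K>0$, define $Z\in\cK_0$ by
\[
Z''=\Psi''+K\zeta\tilde A\,\Phi .
\]
By \eqref{eq:negl} and \eqref{eq:intPhi}, $|Z'|\sim w$. By \eqref{C2}, it follows that $Z\sim\Phi$. So near $\partial\Omega$ we have
\[
b\le LB,\qquad|\nabla Z^-|\le L^2w,\qquad Z^-\le L^2\Phi,\qquad\Phi\ge1 .
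\]
In that neighborhood $\theta aZ^-+|f|\le C_2\tilde A\Phi$, with $C_2$ independent of $K$. Therefore
\[
\cL(\theta Z^-)\le\Big(L(\theta L^2)^{q_1}-\frac\theta L\Big)B\,h(w)+\Big(C_2-\frac{\theta K}L\Big)\tilde A\,\Phi ,
\]
which is nonpositive for $K=C_2L/\theta$. By (P2) and Theorem~\ref{thm:1}(b), $u\ge\theta Z^--M$ for some $M$. Thus $\liminf u/\Phi(\rho)\ge\theta/L$. Let $L\to1$, and then $\theta\to1$.
\end{proof}

\section{Applications to Model Weights}\label{sec:app}

\subsection{Case Study 1: Power Weights}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Take $\rho\asymp d$, $A=t^\alpha$ and $B=t^\beta$. If $\beta\le-1$, then $w\equiv0$ and $\gamma<0$. Otherwise $w\asymp t^{-\gamma-1}$. So \eqref{C2} means $\gamma\ge0$, while \eqref{C1} means $\alpha>-2$.

(i) Near $0$ we have $\Phi\asymp t^{-\gamma}$ if $\gamma>0$, and $\Phi\asymp\log(1/t)$ if $\gamma=0$. Hence $A\Phi=o(t^{-\gamma-2})$, which gives \eqref{eq:negl} and \eqref{C3}. Apply Theorem~\ref{thm:1}(b).

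(ii) If $\gamma<0$, then \eqref{C2} fails. If $(\alpha,\gamma)=(-2,0)$, then \eqref{C3} fails. Now let $\alpha<-2$ and suppose that a large solution exists. Then $V(0+)=\infty$ and $V''\ge\kappa t^\alpha V$. By \eqref{eq:rep},
\[
V(t/2)\ge\tfrac\kappa8\,t^{\alpha+2}\,V(t).
\]
So $V(2^{-j})$ grows faster than every power of $2^j$. This contradicts $V\le C\Phi$.

(iii) Near $0$, the function \eqref{eq:Psi} satisfies $\Psi''=Bh(w)\asymp t^{-\gamma-2}\asymp t^{-2}\Psi$ and $|\Psi'|\le w$. Take $a=\mu\rho^{-2}$ and $f=0$. By Lemma~\ref{lem:lift} and \eqref{eq:h}, $\cL(\eps\Psi^-)\le0$ near $\partial\Omega$ when $\eps$ and $\mu$ are small. By (P2) and Lemma~\ref{lem:above}, \eqref{E} is solvable for this triple. Apply Theorem~\ref{thm:1}(c) with $A=t^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:2}]
In both parts we use a profile $B\asymp t^\beta$, so \eqref{eq:negl} holds as above. Since $\Theta(s)\sim s^{1-q}/((q-1)l_0)$ as $s\to\infty$,
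\[
w(t)\sim\Big((q-1)\,l_0\int_0^tB\Big)^{-1/(q-1)} .
\]
Because $\beta+1=(\gamma+1)(q-1)$, the relation $\int_0^tB\sim c\,t^{\beta+1}/(\beta+1)$ is equivalent to $w\sim\gamma\,\xi(c)\,t^{-\gamma-1}$. This in turn is equivalent to $\Phi\sim\xi(c)\,t^{-\gamma}$. One direction is integration. For the other, use
\[
(\lambda-1)\,t\,w(\lambda t)\le\Phi(t)-\Phi(\lambda t)\le(\lambda-1)\,t\,w(t)\qquad(\lambda>1),
\]
and let $t\to0$ and then $\lambda\to1$.

Part (i) now follows from Theorem~\ref{thm:2} with $B=t^\beta$ and a flat $\rho\sim d$. Part (ii) follows from Theorem~\ref{thm:2} with $\rho=d$ near $\partial\Omega$. Any limit in (ii) is positive and finite, by the two-sided bounds on $u$ and $B$.
\end{proof}

\subsection{Case Study 2: Bounded Zero-Order Weight}

If $a>0$ is bounded, then (W1) holds for a suitable bounded profile $A$. Condition \eqref{C1} is then automatic. By \eqref{eq:intPhi}, condition \eqref{C2} implies both \eqref{C3} and \eqref{eq:negl}. So a large solution exists if and only if \eqref{C2} holds, and it is then unique and comparable to $\Phi(\rho)$. Two examples follow.

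Let $h(s)=s^q$ and $b\asymp d^{q-2}(\log(1/d))^{\mu}$ near the boundary of a Lipschitz domain. Then $w\asymp t^{-1}(\log(1/t))^{-\mu/(q-1)}$, so a large solution exists exactly when $\mu\le q-1$. At the endpoint, $u\asymp\log\log(1/d)$.

Let $h(s)=s^2$ and $b\sim d^{-2}e^{-1/d}$ in a $C^2$ domain. Then $w=e^{1/t}$, and $u\sim d^2e^{1/d}$.

\subsection{Case Study 3: The Coupling Condition}

Condition \eqref{C3} does not follow from \eqref{C1} and \eqref{C2}. Let $h(s)=s^2$, $A=t^{-3/2}$ and $t_k=2^{-3^k}$. Since $\sqrt{t_{k+1}}<t_k<\sqrt{t_k}$, there is a continuous $B>0$ such that, for large $k$,
\[
\int_0^{t_k}B=\sqrt{t_k},\qquad\int_0^{t_k/2}B=t_k .
\]
Here $w(t)=1/\int_0^tB$, so $\int_{t_k/4}^{t_k/2}w\ge1/4$. Thus \eqref{C1} and \eqref{C2} hold. However, $w(t_k)^{-1}\int_{t_k}^{\delta_0}A\to2$. So for $b\asymp B(\rho)$ and bounded $f$, problem \eqref{E} has a unique solution when $a$ is bounded, and no solution when $a\asymp\rho^{-3/2}$.

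\section{Conclusion}\label{sec:con}

For weights comparable to functions of a regularized distance, conditions \eqref{C1}--\eqref{C3} characterize unique solvability of \eqref{E} throughout the admissible class. They are the same in every dimension and every bounded Lipschitz domain.

Two questions remain open here. When \eqref{C1} fails, Theorem~\ref{thm:1}(c) exhibits nonuniqueness for some weight $a$ in the class, but does not count the solutions for each individual $a$. We also do not treat weights whose order of degeneracy varies along the boundary.

\end{document}
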